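# The Minimax Redundancy of Interactive Encoding and Decoding Based on Binary LDPC Codes with Syndrome Accumulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal interactive coding of a binary source with decoder side information is studied for encoders that send accumulated syndromes of a low-density parity-check (LDPC) matrix of average variable degree at most $d$. Meng and Yang converted any classical lossless code into such a scheme with redundancy $O(\ln^2 d/d)$, using two additional dense matrices. We show that for all large $d$, and all block lengths $n$ large in terms of $d$, the redundancy can be reduced to
$$\left(\frac{e}{(\ln 2)^2}+o(1)\right)e^{-\sqrt{8d}},$$
where $o(1)\to0$ as $d\to\infty$. The bound holds for every classical code and every individual pair of sequences. No dense matrix is used, and the word error probability is exponentially small in $n$. The bound is optimal, including its constant factor, among syndrome accumulation schemes whose matrix and splitting order do not depend on the data. It therefore gives the minimax redundancy of these schemes over stationary, ergodic sources. At a fixed compression rate in $(0,1)$, the redundancy of the same scheme is exponentially small in $d$. As in the theorem of Meng and Yang, decoding is by exhaustive search.

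## Index Terms

Distributed source coding, individual sequences, interactive encoding and decoding, low-density parity-check code, minimax redundancy, syndrome accumulation.

# I. Introduction

In interactive encoding and decoding (IED), as formulated by Yang and He [2], a decoder holding $y^n$ learns a sequence $x^n$ by exchanging messages with an encoder. Feedback makes universality possible. For any classical code $\mathcal C_n$ that uses $y^n$ at both terminals, some IED scheme spends essentially as many bits as $\mathcal C_n$ on every pair $(x^n,y^n)$. Related incremental schemes are due to Draper [3] and Merhav [4]. The encoder can be taken to be linear, with $O(\ln n)$ ones per column [5].

Meng and Yang [1] treated matrices with a bounded number of ones per column. They adapt the rate by syndrome accumulation (SA), a technique also used in the codes of Varodayan, Aaron and Girod [6]. By Theorem 1 and Proposition 2 of [1], an LDPC matrix of average variable degree $d$ comes within $O(\ln^2d/d)$ bits per symbol of $\mathcal C_n$, with word error probability $2^{-(1+o(1))\sqrt n}$. The sparse matrix locates $x^n$ only approximately. One dense matrix removes the remaining errors, and a second is needed at high rates.

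This paper determines the best redundancy available at large degree. Put $\kappa=e/(\ln2)^2\approx5.66$. We prove the following, with $n$ large in terms of $d$.

- Every $\mathcal C_n$ can be converted into an SA scheme of degree $d$ whose redundancy is at most $(\kappa+o(1))e^{-\sqrt{8d}}$ on every pair $(x^n,y^n)$. The encoder performs $O(dn)$ operations, and the error probability is exponentially small in $n$.
- Every SA scheme of degree $d$, with data-independent matrix and splitting order, that is reliable on all binary symmetric source pairs has redundancy at least $(\kappa-o(1))e^{-\sqrt{8d}}$ on one of them. This holds for all degree distributions and all decoders.
- At a fixed rate $h\in(0,1)$ our scheme has redundancy $O(e^{-E(h)d})$, with $E(h)$ explicit. This exponent cannot be raised by a positive constant throughout any interval $[h_0,2h_0]\subset(0,1)$.

Thus the degree needed for redundancy $\epsilon$ is $(\frac18+o(1))\ln^2(1/\epsilon)$, whereas the bound of [1] calls for degree of order $\epsilon^{-1}\ln^2(1/\epsilon)$.

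The form of the answer can be explained informally. Suppose that the source and side information differ with probability $\delta=e^{1-u}$. Accumulation forces some checks to have degree about $d/(2\delta u)$. Each of them is biased and wastes about $e^{-2d/u}$ bits. Up to factors polynomial in $d$ there are $e^{-u}n$ such checks, and the minimum of $u+2d/u$ is $\sqrt{8d}$.

Several earlier results are close to ours, and we use ideas from them.

- MacKay [7] showed that sparse matrices approach the entropy of stationary, ergodic noise at a fixed rate. Muramatsu and Miyake [8] established hashing properties of sparse matrices whose degree grows with $n$. The volume argument in Lemma 3(i) is of this kind.
- For one known memoryless symmetric channel, degree of order $\ln(1/\epsilon)$ is necessary and sufficient; see Gallager [9] and Sason and Urbanke [10]. Our converse starts from Gallager's bound on the entropy of the syndrome.
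- De Bruijn and Erdős [11] determined how evenly a circle can be divided by inserting points one at a time. Our check degrees come from their logarithmic sequence, and Lemma 7 is their counting argument.
- Meel and Akshay [12] applied isoperimetry to sparse hashing of arbitrary sets. Kirshner and Samorodnitsky [13] showed that Hamming spheres essentially maximize the number of close pairs. Lemma 3(ii) rests on a weak two-set form of that fact, which we prove directly.

The main new ingredients are a decoder that searches a small exceptional list first, and a structural lemma (Lemma 4) that lets an arbitrary set of words be treated as accurately as memoryless noise. The converse concerns SA schemes, not all fast encoders. For instance, universal hash functions have linear-size circuits [14], although these do not give a sparse parity-check matrix.

Section II fixes the model, and Section III constructs the scheme. Section IV states the results, and Section V concludes. The proofs are in the appendices.

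# II. Preliminaries and Convention

We drop the superscript $n$ from sequences and identify a word in $\{0,1\}^n$ with its support. Thus $|z|$ is the Hamming weight, $x+z$ is the sum modulo 2, and $\mathbf 1$ is the all-one word. The binary entropy function is $\mathrm H$ in bits and $\mathrm H_e$ in nats, and $\mathrm H^{-1}$ takes values in $[0,1/2]$.

A *classical code* $\mathcal C_n$ is a prefix code for $x\in\{0,1\}^n$ for each $y\in\mathcal Y^n$. Its codeword length is denoted by $nh_n(x|y)$.

Let $\mathbf H$ be a binary $N\times n$ matrix with $N\ge n$. Let $\mathcal P_1,\dots,\mathcal P_N$ be partitions of its rows, where $\mathcal P_1$ has one cell and $\mathcal P_{m+1}$ arises by splitting one cell of $\mathcal P_m$ in two. Summing the rows within each cell of $\mathcal P_m$ gives an $m\times n$ matrix $\mathbf H^{(m)}$. We call $m$ the *stage*. The syndrome $\mathbf H^{(m+1)}x$ is equivalent to $\mathbf H^{(m)}x$ together with one more bit.

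**Definition 1.** In an *SA scheme of degree $d$*, the terminals share a possibly random pair $(\mathbf H,\{\mathcal P_m\})$, independent of the data, where $\mathbf H$ has at most $dn$ ones. The encoder sends the syndrome bits in order until the decoder stops it. Two additions are permitted:

1. an auxiliary message to the decoder, with arbitrary content and with length depending only on $n$;
2. arbitrary further communication once $n$ syndrome bits have been sent.

The additions place the scheme of [1] within the scope of our converse. Our own scheme sends syndrome bits only.

The numbers of bits per symbol sent forward and backward, including any auxiliary message, are $r_f$ and $r_b$. The word error probability is $P_e$. Unless stated otherwise, $o(\cdot)$ and $O(\cdot)$ refer to $d\to\infty$, while $o_n(\cdot)$ refers to $n\to\infty$ with $d$ fixed. We use
$$R_0=e^{-3\sqrt d},\qquad \epsilon_0=e^{-d/10},\qquad \zeta=e^{-d^2},\qquad m_0=\lceil R_0n\rceil,\qquad\Delta=\lceil\sqrt n\rceil .$$

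# III. Interactive Encoding and Decoding with Graded Check Degrees

## A. The Ensemble

Let $d$ be a large integer. Consider the binary tree with nodes $1,\dots,4n-1$ in which node $i<2n$ has children $2i$ and $2i+1$. To a node $i$ with $2^j\le i<2^{j+1}$ assign the interval
$$[\log_2 i-j,\ \log_2(i+1)-j].$$
The children of a node split its interval, so for each $m\le2n$ the nodes $m,\dots,2m-1$ tile $[0,1]$. These nodes form stage $m$.

Multiply all endpoints by $dn$, and replace each resulting number $t\ne0,dn$ by $\lfloor t\rfloor$ or $\lfloor t\rfloor+1$. Choose from left to right so that all intervals of stage $m_0$, except possibly the rightmost, have odd length. Round the remaining endpoints down. Call the $dn$ unit intervals *sockets*. Node $i$ now contains $k_i$ sockets, where
$$\frac{dn}{(i+1)\ln2}-2\le k_i\le\frac{dn}{i\ln 2}+2. \tag{3.1}$$

Attach the sockets to the $n$ variables uniformly at random, subject to each variable receiving $d$ sockets. The rows of $\mathbf H$ are the $2n$ leaves of the tree. An entry is the parity of the number of sockets joining its leaf to its variable. The partition $\mathcal P_m$ groups the leaves by their ancestors at stage $m$. This is the breadth-first splitting of [1], with $2n$ rows and with (3.1) in place of concentrated check degrees.

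Let $\Pr_0$ denote this distribution. Let $\mathcal G$ be the event that $\ker\mathbf H^{(m_0)}$ has no nonzero word of weight at most $\epsilon_0n$. Our scheme draws its matrix from $\Pr=\Pr_0(\cdot\,|\,\mathcal G)$. For the analysis, let $\Pr_*$ be the distribution in which each socket chooses its variable independently and uniformly. The next lemma is proved in Appendix A.

**Lemma 1.** *For large $d$, and $n$ large in terms of $d$, the following hold.*

*(i) $\Pr_0(\mathcal G)\ge1/2$.*

*(ii) On $\mathcal G$, for $m\ge m_0$, every nonzero $z\in\ker \mathbf H^{(m)}$ satisfies $\epsilon_0n<|z|<(1-\epsilon_0)n$.*

*(iii) Let $D,J$ be words. If an event depends only on which sockets are attached to $D$ and which to $J$, then its probability under $\Pr$ is at most $2(dn+1)^4$ times its probability under $\Pr_*$.*

## B. The Scheme

For $A\subseteq\{0,1\}^n$, let $\mathcal E_m(x,A)$ be the event that $\mathbf H^{(m)}z=\mathbf H^{(m)}x$ for some $z\in A\setminus\{x\}$. Define
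$$T_m(A)=\left\{x\in\{0,1\}^n:\ \Pr\{\mathcal E_m(x,A)\}>e^{-\zeta n}\right\}.$$
This set consists of the words, inside or outside $A$, that are too easily confused with a member of $A$. It depends on the ensemble and not on the realized matrix. Call $A$ *$m$-admissible* if $T_m(T_m(A))=\emptyset$.

Let $S_m(y)$ be the largest $m$-admissible set of the form $\{z:h_n(z|y)\le\Gamma\}$. It exists because these sets are nested and the empty set is admissible.

---

**Algorithm 1** The scheme $\mathcal I_n$

For $m=\Delta,2\Delta,\dots$:

1. The encoder sends the next $\Delta$ syndrome bits, so that the decoder knows $\mathbf H^{(m)}x$.
2. If a word of $T_m(S_m(y))$ has this syndrome, the decoder outputs one such word.
3. Otherwise, if a word of $S_m(y)$ has this syndrome, the decoder outputs one such word.
4. If there is an output, the decoder sends 1 and the scheme ends. Otherwise it sends 0.

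---

The encoder does not depend on $\mathcal C_n$. It obtains all syndrome bits from the partial sums along the $dn$ sockets.

# IV. Performance of the Scheme and Its Optimality

## A. Admissible Sets

For $0<h<1$ define
$$E(h)=\frac{1}{h\ln2}\,\ln\frac1{1-2\mathrm H^{-1}(h)} .$$
The following proposition, proved in Appendices B and C, says that size alone guarantees admissibility.

**Proposition 1.** *For every sufficiently large $d$ there is $n_0(d)$ with the following property. For $n\ge n_0(d)$ and $h\in[0,1]$, there is a positive multiple $m\le2n$ of $\Delta$ such that every set of at most $2^{hn}$ words is $m$-admissible and*
$$\frac mn\le h+(\kappa+o(1))e^{-\sqrt{8d}}, \tag{4.1}$$
*where $o(1)$ depends only on $d$. If $h$ lies in a compact interval $I\subset(0,1)$, then also*
$$\frac mn\le h+C_Ie^{-E(h)d}, \tag{4.2}$$
*where $C_I$ depends only on $I$.*

## B. Performance for Individual Sequences

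The main theorem is proved in Appendix C.

**Theorem 1.** *Let $d$ be sufficiently large and $n\ge n_0(d)$. For any classical code $\mathcal C_n$ and any pair $(x,y)$, put $h=\min\{h_n(x|y),1\}$. Then $\mathcal I_n$ satisfies, for every realization of the matrix,*
$$r_f\le h+(\kappa+o(1))e^{-\sqrt{8d}},\qquad r_b\le\frac2{\sqrt n},$$
*where $o(1)$ depends only on $d$. Its error probability given $(x,y)$ satisfies*
$$P_e\le4\sqrt n\,e^{-\zeta n}.$$
*If $h$ lies in a compact interval $I\subset(0,1)$, then also $r_f\le h+C_Ie^{-E(h)d}$.*

**Remark 1.** The result is asymptotic. We have not optimized $\zeta$ or the thresholds on $d$ and $n$, and the thresholds given by the proof are very large.

## C. Converse

The *binary symmetric pair* of conditional entropy $h\in(0,1)$ has $Y$ i.i.d. uniform and $X=Y+Z$, where $Z$ is i.i.d. Bernoulli$(\mathrm H^{-1}(h))$ and independent of $Y$. Call a sequence of schemes *reliable* if $P_e\to0$ on each such pair. On that pair, define the redundancy
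$$\rho(h)=\limsup_{n\to\infty}\mathbb E[r_f]-h.$$
Let $\beta_nn$ be the length of the auxiliary message, and put $\beta=\limsup_n\beta_n$. The next theorem is proved in Appendix D.

**Theorem 2.** *(a) Every reliable sequence of SA schemes of degree $d$ satisfies*
$$\sup_{0<h<1}\rho(h)\ge(\kappa-o(1))e^{-\sqrt{8d}},$$
*where $o(1)$ depends only on $d$.*

*(b) For $h_0\in(0,1/2)$ and $\epsilon>0$ there are $\beta_0>0$ and $d_0$ as follows. Every reliable sequence of SA schemes of degree $d\ge d_0$ with $\beta<\beta_0$ satisfies $\rho(h)\ge e^{-(E(h)+\epsilon)d}$ for some $h\in[h_0,2h_0]$.*

## D. Performance for Stationary, Ergodic Sources

Fix a finite alphabet $\mathcal Y\supseteq\{0,1\}$ and define
$$\rho^*(d)=\inf\ \sup_{(X,Y)}\left(\limsup_{n\to\infty}\mathbb E[r_f+r_b]-\mathrm H(X|Y)\right).$$
The supremum is over stationary, ergodic pairs on $\{0,1\}\times\mathcal Y$, and $\mathrm H(X|Y)$ is the conditional entropy rate. The infimum is over sequences of SA schemes of degree $d$ with $P_e\to0$ on each such pair.

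**Theorem 3.** *As $d\to\infty$,*
$$\rho^*(d)=\left(\frac e{(\ln2)^2}+o(1)\right)e^{-\sqrt{8d}}.$$

*Proof:* There are classical codes with $h_n(X^n|Y^n)\to\mathrm H(X|Y)$ almost surely for every stationary, ergodic pair; see [15] and [1, (4.12)]. Theorem 1 and bounded convergence give the upper bound. Theorem 2(a) gives the lower bound. ∎

# V. Conclusion

For SA schemes of degree $d$ with data-independent splitting, the minimax redundancy is asymptotic to $\kappa e^{-\sqrt{8d}}$. Competing with an arbitrary classical code on every individual pair costs asymptotically no more than handling all binary symmetric pairs. Our decoder is exhaustive, and we do not know whether the same redundancy can be reached with efficient decoding.

# Appendix A: Proof of Lemma 1

Every node of stage $m_0$ has at most $k=2d/R_0$ sockets. Fix a word of weight $j\le\epsilon_0n$. Under $\Pr_0$, its $dj$ edges occupy distinct uniformly random sockets. If the word lies in the kernel, these edges can be paired so that each pair lies in one node. There are at most $(dj)^{dj/2}$ pairings. Revealing the edges pair by pair shows that each pairing succeeds with probability at most $(2k/(dn))^{dj/2}$. Hence
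$$\Pr\nolimits_0(\mathcal G^c)\le\sum_{1\le j\le\epsilon_0n}\left(\frac{en}j\right)^j\left(\frac{2kj}n\right)^{dj/2}\le\sum_{j\ge1}\left[2ek(2k\epsilon_0)^{d/2-1}\right]^j\le\frac12$$
for large $d$. This proves (i).

The kernels decrease with $m$, so it suffices to prove (ii) for $m_0$. The lower bound is the definition of $\mathcal G$. If $|z'|\le\epsilon_0n$, then
$$|\mathbf H^{(m_0)}z'|\le d\epsilon_0n<m_0-1\le|\mathbf H^{(m_0)}\mathbf 1|,$$
so $\mathbf 1+z'$ is not in the kernel.

For (iii), label each socket by the membership of its variable in $D$ and in $J$. Under $\Pr_*$ the labels are i.i.d., and their law is a type of length $dn$ on four letters. Their empirical type equals this law with probability at least $(dn+1)^{-4}$ [16]. Conditionally on that event, they are distributed as under $\Pr_0$. Now apply (i). ∎

# Appendix B: Collision Bounds

Throughout Appendices B and C, $d$ is large and $n$ is large in terms of $d$ only. Estimates are uniform in all other parameters unless stated otherwise.

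Fix $h\in[R_0,1]$ and put
$$\delta=\mathrm H^{-1}(h),\quad a=h\ln2,\quad u=\ln\frac e\delta,\quad\gamma=\frac\delta{d^3},\quad m^+=\lfloor(1+1/d)hn\rfloor .$$
Since $\delta(1-\delta)\le-(1-\delta)\ln(1-\delta)\le\delta$ and $h\ge R_0$, we have
$$\delta(u-\delta)\le a\le\delta u,\qquad 1+\ln2\le u\le4\sqrt d. \tag{B.1}$$
We consider stages $hn\le m\le m^+$. By (3.1), their nodes satisfy
$$\frac{d-4}{2a}\le k_i\le\frac{2d}a. \tag{B.2}$$

For $0\le w\le1/2$ define the decreasing function
$$G(w)=\frac1n\sum_{i=m^+}^{2m^+-1}(1-2w)^{k_i}\le2h\,e^{-w(d-4)/a}. \tag{B.3}$$
Splitting a node cannot decrease a sum of this form, so the corresponding sum at stage $m$ is at most $G(w)$. By (B.1) and (B.3),
$$G(\delta/10)=o(\gamma),\qquad\zeta=o(\gamma). \tag{B.4}$$

The vector $\mathbf H^{(m)}\mathbf 1$ lists the parities of the $k_i$ and is not random. Call a word $D$ *hidden* if $\mathbf H^{(m)}D\in\{0,\mathbf H^{(m)}\mathbf 1\}$. Put $A^\pm=A\cup(A+\mathbf 1)$. By Lemma 1(ii), $\mathcal E_m(x,A)$ implies that
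$$x+z\text{ is hidden for some }z\in A^\pm\text{ with }\epsilon_0n<|x+z|\le n/2. \tag{B.5}$$

Let $\chi_i(D)$ be $+1$ or $-1$ according as node $i$ has an even or odd number of sockets attached to $D$. Under $\Pr_*$ the nodes of a stage are independent, and $\mathbb E_*\chi_i(D)=(1-2|D|/n)^{k_i}$. Put $p_n=4(dn+1)^4$. For $|D|=wn\le n/2$, Lemma 1(iii) gives
$$\Pr\{D\text{ hidden}\}\le p_n\prod_{i=m}^{2m-1}\frac{1+(1-2w)^{k_i}}2\le p_n2^{-m}e^{nG(w)}. \tag{B.6}$$

For $g\ge0$, call $x$ *$g$-safe for $A$* if there is an event $\mathcal B$ with $\Pr(\mathcal B)\le p_ne^{-2\zeta n}$ such that
$$\Pr\{x+z\text{ hidden},\ \mathcal B^c\}\le p_n2^{-m}e^{gn} \tag{B.7}$$
for all but at most $2e^{(a-\gamma)n}$ of the words $z\in A^\pm$ with $|x+z|\le n/2$.

Call $g$ *sufficient* if, at each stage $hn\le m\le m^+$ and for all sets $A,B$ of words with
$$|A|\le e^{an},\qquad|B|>e^{(a-\gamma)n}, \tag{B.8}$$
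some word of $B$ is $g$-safe for $A$.

**Lemma 2.** *If $g$ is sufficient and $(a+g+2\zeta)n/\ln2\le m\le m^+$, then every $A$ with $|A|\le e^{an}$ is $m$-admissible.*

*Proof:* We first treat weights $wn$ with $\epsilon_0<w\le\delta/10$. By concavity and monotonicity, $\ln\frac2{1+e^{-2t}}\ge\frac12\min\{t,1\}$ for $t\geq0$. By (B.2), the product in (B.6) is therefore at most $\exp(-n\min\{wd/3,h/2\})$. On the other hand,
$$\mathrm H_e(w)\le w\left(1+\frac d{10}\right)\le \frac{wd}6,\qquad \mathrm H_e(w)\le\frac\delta{10}(u+\ln10)\le\frac h4,$$
where the last step uses (B.1). So the probability that some word with weight in this range is hidden is at most $np_ne^{-\epsilon_0n}$.

Now let $x$ be $g$-safe for $A$. Apply the union bound to (B.5), using (B.6) for the exceptional words at distance more than $\delta n/10$ from $x$. This gives
$$\Pr\{\mathcal E_m(x,A)\}\le p_n\left[ne^{-\epsilon_0n}+e^{-2\zeta n}+2^{1-m}e^{(a-\gamma+G(\delta/10))n}+2^{1-m}e^{(a+g)n}\right].$$
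By (B.4) and the choice of $m$, this is at most $e^{-\zeta n}$. Thus no word of $T_m(A)$ is $g$-safe for $A$.

Since $g$ is sufficient, the set $A'=T_m(A)$ has at most $e^{(a-\gamma)n}$ elements. Every word is then $g$-safe for $A'$, because all of $A'^\pm$ may be declared exceptional. The preceding paragraph, applied to $A'$, gives $T_m(A')=\emptyset$. ∎

**Lemma 3.** *(i) The number $g_1=G((1-1/d)\delta)$ is sufficient.*

*(ii) Define $w_1$ by $1-2w_1=(1-2\delta)^2+3\sqrt\gamma$. If $w_1\ge0$, then $g_2=G(w_1)$ is sufficient.*

*Proof:* Take $\mathcal B=\emptyset$. By (B.6), $x$ is $G(w)$-safe if at most $e^{(a-\gamma)n}$ words of $A^\pm$ lie within distance $wn$ of it.

For (i), Taylor's theorem gives $\mathrm H_e((1-1/d)\delta)\le a-\delta/(2d^2)\le a-\gamma$. So every $x$ qualifies, by the volume bound for Hamming balls.

For (ii), suppose that every $x\in B$ has more than $e^{(a-\gamma)n}$ words of $A^\pm$ within distance $w_1n$. Let $(X,Z)$ be uniform on these pairs. In nats,
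$$H(X,Z)\ge\ln|B|+(a-\gamma)n,\qquad H(X)\le\ln|B|,\qquad H(Z)\le an+\ln2.$$
Hence
$$I(X;Z)\le2\gamma n,\qquad H(X|Z)+H(Z|X)\ge(2a-4\gamma)n.$$
Let $U_j=(X_1,Z_1,\dots,X_{j-1},Z_{j-1})$. The chain rule gives
$$H(X|Z)\le\sum_jH(X_j|U_j)\le H(X),$$
and likewise for $Z$. It also gives $\sum_jH(X_j,Z_j|U_j)=H(X,Z)$. Therefore
$$\sum_jI(X_j;Z_j|U_j)\le2\gamma n,\qquad\sum_j\left[H(X_j|U_j)+H(Z_j|U_j)\right]\ge(2a-4\gamma)n .$$

Let $\xi_j$ and $\xi_j'$ be the conditional means of $(-1)^{X_j}$ and $(-1)^{Z_j}$ given $U_j$. Put $\bar t=\frac1{2n}\sum_j\mathbb E[\xi_j^2+\xi_j'^2]$. The function
$$\psi(t)=\ln2-\mathrm H_e\left(\frac{1-\sqrt t}2\right)=\sum_{l\ge1}\frac{t^l}{2l(2l-1)} \tag{B.9}$$
is convex with slope at least $1/2$. Jensen's inequality gives $\psi(\bar t)\le\psi((1-2\delta)^2)+2\gamma$, so $\bar t\le(1-2\delta)^2+4\gamma$. By Pinsker's inequality and concavity of the square root,
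$$1-2w_1\le\frac1n\sum_j\mathbb E(-1)^{X_j+Z_j}\le\frac1n\sum_j\mathbb E[\xi_j\xi_j']+2\sqrt\gamma\le(1-2\delta)^2+4\gamma+2\sqrt\gamma .$$
This contradicts the definition of $w_1$, since $4\gamma<\sqrt\gamma$. ∎

The largest redundancy occurs when $u$ is of order $\sqrt d$, and there we need more information. Put
$$\eta=d^{-1/4},\qquad\sigma=d^{-2/3}.$$
The next lemma finds a word $x$ and about $\delta n$ coordinates such that almost every nearby word differs from $x$ in almost all of them.

**Lemma 4.** *Suppose that $u\ge\sqrt d/3$ and that (B.8) holds. Then there are $x\in B$ and a word $J$ of weight $\lceil(1-\sigma)\delta n\rceil$ such that all but at most $e^{(a-\gamma)n}$ of the words $z\in A^\pm$ with $|x+z|\le(2+\eta)\delta n$ satisfy $|J\setminus(x+z)|\le\sigma\delta n$.*

*Proof:* Call $(x,z)\in B\times A^\pm$ *near* if $|x+z|\le(2+\eta)\delta n$. We may assume that every $x\in B$ is in more than $e^{(a-\gamma)n}$ near pairs, since otherwise any $J$ works. Then some $v\in A^\pm$ is near to all words of a set $B_0\subseteq B$ with $|B_0|\ge e^{(a-3\gamma)n}$. The statement is invariant under translating both sets, so assume $v=0$. Words of $B_0$ then have weight at most $3\delta n$, and words near to them have weight at most $6\delta n$.

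*Step 1: removing popular coordinates.* Start with $B'=B_0$ and $K=\emptyset$. Suppose that for some $z$ of weight at most $6\delta n$, a fraction at least $e^{-2\gamma n}$ of the words $x\in B'$ satisfy
$$|(x\cap z)\setminus K|>\sigma\delta n. \tag{B.10}$$
Then replace $B'$ by the set of those words, replace $K$ by $K\cup z$, and repeat.

Each step increases $|x\cap K|$ by more than $\sigma\delta n$ for every remaining $x$. So the process stops within $3/\sigma$ steps. At that point
$$|B'|\ge e^{(a-3\gamma-6\gamma/\sigma)n}\ge e^{(a-\delta/d^2)n},\qquad|K|\le18\delta n/\sigma\le d\delta n .$$

We record two counting bounds.

- For $1/d\le s\le6$, the set $K$ has at most $(ed/s)^{s\delta n}\le e^{3s\delta n\ln d}$ subsets of size at most $s\delta n$.
- For $0<s<1$, at most $e^{(a-s\delta\sqrt d/4)n}$ words have weight at most $(1-s)\delta n$. This follows from concavity of $\mathrm H_e$ and $\mathrm H_e'(\delta)\ge\sqrt d/4$.

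*Step 2: counting bad pairs.* Call a near pair in $B'\times A^\pm$ *bad* if (B.10) holds or $|x\setminus K|<(1-\sigma)\delta n$. Put
$$Q=|B'|e^{(a-2\gamma)n}\ge e^{(2a-2\delta/d^2)n}.$$
By the stopping rule, at most $2Q$ near pairs satisfy (B.10).

The number of words of weight at most $6\delta n$ with at most $(1-\eta)\delta n$ ones outside $K$ is at most
$$\exp\left(\left(a-\eta\delta\sqrt d/4+18\delta\ln d\right)n\right)\le e^{(a-\delta)n}.$$
At most $(|B'|+2e^{an})e^{(a-\delta)n}\le3Q$ near pairs in $B'\times A^\pm$ contain such a word.

Every remaining bad pair has $|x\setminus K|<(1-\sigma)\delta n$ and
$$|(x+z)\setminus K|=|x\setminus K|+|z\setminus K|-2|(x\cap z)\setminus K|\ge(2-2\eta-2\sigma)\delta n.$$
Since the pair is near, $|(x+z)\cap K|\le5\eta\delta n$. Given $z$, the word $x$ is determined by $x\setminus K$ and $(x+z)\cap K$. The number of choices is at most
$$\exp\left(\left(a-\sigma\delta\sqrt d/4+15\eta\delta\ln d\right)n\right)\le e^{(a-\delta/d)n},$$
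because $\sigma\sqrt d=d^{-1/6}$ dominates $\eta\ln d$. So at most $2Q$ bad pairs remain.

*Step 3: choosing $x$ and $J$.* There are at most $7Q$ bad pairs in total. Hence some $x\in B'$ is in at most $7e^{(a-2\gamma)n}\le e^{(a-\gamma)n}$ of them. This $x$ is in a near pair that is not bad, so $|x\setminus K|\ge(1-\sigma)\delta n$. Choose $J\subseteq x\setminus K$ of the required size. For every near pair $(x,z)$ that is not bad,
$$J\setminus(x+z)=J\cap z\subseteq(x\cap z)\setminus K,$$
and this set has at most $\sigma\delta n$ elements. ∎

We now apply a change of measure, discarding the matrices for which the syndrome of $J$ is atypical.

**Lemma 5.** *Let $w_0=2\delta(1-\delta)$. If $u\ge\sqrt d/3$, then there is a sufficient number of the form*
$$g_3=\left(\tfrac12+o(1)\right)G(w_0)+2\sqrt\zeta .$$

*Proof:* Take $x$ and $J$ from Lemma 4. By (B.1) and (B.2), $\sqrt d/9\le\delta k_i\le12\sqrt d$. Note that $1-2w_0=(1-2\delta)^2$.

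Since $1-2(2+\eta)\delta\le(1-2w_0)(1-2\eta\delta)$, we have
$$G((2+\eta)\delta)\le e^{-2\eta\sqrt d/9}G(w_0)\le G(w_0)/2 .$$
So (B.6) gives (B.7) whenever $(2+\eta)\delta n<|x+z|\le n/2$. It remains to find one event $\mathcal B$ for which (B.7) holds for every $D=x+z$ with
$$|D|\le(2+\eta)\delta n,\qquad|J\setminus D|\le\sigma\delta n. \tag{B.11}$$

For the nodes $i$ of stage $m$, put
$$t_i=(1-2(1-3\sigma)\delta)^{k_i},\qquad\mu_i=\mathbb E_*\chi_i(J)\in[0,t_i].$$
Then $\max_it_i=o(1)$. Since $\sigma\delta k_i=o(1)$, also $\sum_it_i^2\le(1+o(1))nG(w_0)$.

For $s\in\{0,\mathbf H^{(m)}\mathbf 1\}$ define
$$L_s=-\sum_{i:s_i=0}\ln(1-t_i\chi_i(J)).$$
The identity $-\ln(1-t\chi)=-\frac12\ln(1-t^2)+\chi\operatorname{artanh}t$, valid for $\chi=\pm1$, gives
$$\mathbb E_*L_s=\sum_{i:s_i=0}\left(t_i\mu_i+\tfrac12t_i^2+O(t_i^4)\right). \tag{B.12}$$
Let $\mathcal B$ be the event that $L_s>\mathbb E_*L_s+2\sqrt\zeta\,n$ for one of the two values of $s$. Under $\Pr_*$, $L_s$ is a sum of at most $2n$ independent terms, each with range of length at most 1. Hoeffding's inequality and Lemma 1(iii) give $\Pr(\mathcal B)\le p_ne^{-4\zeta n}$.

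If $D$ satisfies (B.11), then
$$|D+J|=|D|-|J|+2|J\setminus D|\le|D|-(1-3\sigma)\delta n.$$
Therefore
$$0\le1-\frac{2|D|}n\le\left(1-\frac{2|D+J|}n\right)(1-2(1-3\sigma)\delta).$$
Since $\chi_i(D+J)=\chi_i(D)\chi_i(J)$, raising to the power $k_i$ gives
$$0\le\mathbb E_*\chi_i(D)\le t_i\,\mathbb E_*[\chi_i(D)\chi_i(J)].$$
Consequently
$$\mathbb E_*\left[\frac{1+\chi_i(D)}2\,(1-t_i\chi_i(J))\right]\le\frac{1-t_i\mu_i}2,\qquad\mathbb E_*\left[\frac{1-\chi_i(D)}2\right]\le\frac12 .$$
Use the first bound where $s_i=0$ and the second where $s_i=1$. By independence,
$$\mathbb E_*\left[1\{\mathbf H^{(m)}D=s\}\,e^{-L_s}\right]\le2^{-m}\exp\Big(-\sum_{i:s_i=0}t_i\mu_i\Big).$$
Together with (B.12) and the definition of $\mathcal B$, this gives
$$\Pr\nolimits_*\{\mathbf H^{(m)}D=s,\ \mathcal B^c\}\le2^{-m}\exp\Big(\left(\tfrac12+o(1)\right)\sum_it_i^2+2\sqrt\zeta\,n\Big).$$
Summing over $s$ and applying Lemma 1(iii) proves (B.7). ∎

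# Appendix C: Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1:* First let $h\ge R_0$. Let $g$ be the least of those among $g_1,g_2,g_3$ that apply. Let $m$ be the first multiple of $\Delta$ with $m\ln2\ge(a+g+2\zeta)n$. Then
$$\frac mn\le h+\frac{g+3\zeta}{\ln2}. \tag{C.1}$$
By (B.4), $g+3\zeta=o(\gamma)=o(h/d)$. So $m\le m^+\le2n$, and Lemma 2 gives admissibility. It remains to estimate $g$.

If $u<\sqrt d/3$, then (B.1) and (B.3) give
$$g_1\le2e^{-(d-5)/u}=O(e^{-3\sqrt d})=o(e^{-\sqrt{8d}}).$$

Suppose that $u\ge\sqrt d/3$. Put $b=2(1+1/d)h$ and $\lambda=4\delta d/(b\ln2)$. By (B.1), $\lambda\ge2(d-1)/u$. Using (3.1) and comparing the sum with an integral,
$$G(w_0)\le\frac1n\sum_{i=m^+}^{2m^+-1}e^{-4\delta k_i}\le e^{8\delta}\left(\int_0^be^{-\lambda b/t}\,dt+\frac1n\right)\le e^{8\delta}\left(\frac{be^{-\lambda}}\lambda+\frac1n\right).$$
Since $h\le ue^{1-u}/\ln2$, it follows that
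$$G(w_0)\le(1+o(1))\,\frac{2e}{\ln2}\cdot\frac{u^2}{2d}\,e^{-u-2d/u}+\frac2n .$$
Write $u=s\sqrt{2d}$, so that $s$ lies in a fixed compact subinterval of $(0,\infty)$. Then
$$\frac{u^2}{2d}e^{-u-2d/u}=e^{-\sqrt{8d}}\,s^2e^{-\sqrt{2d}\,(s-1)^2/s}\le(1+o(1))e^{-\sqrt{8d}}.$$
Thus $g_3\le(e/\ln2+o(1))e^{-\sqrt{8d}}$, and (C.1) gives (4.1).

For $h<R_0$, use the stage obtained for $R_0$. It satisfies $m/n\le2R_0=o(e^{-\sqrt{8d}})$.

Finally let $h\in I$. For $d$ large in terms of $I$, we have $h\ge R_0$ and $w_1\ge0$. By (B.2),
$$g_2\le2\left((1-2\delta)^2+3d^{-3/2}\right)^{(d-4)/(2a)}=O\left((1-2\delta)^{d/a}\right)=O\left(e^{-E(h)d}\right),$$
with constants depending only on $I$. The term $\zeta$ is negligible, and the finitely many smaller $d$ are absorbed into $C_I$. This proves (4.2). ∎

*Proof of Theorem 1:* By Kraft's inequality, the set $S=\{z:h_n(z|y)\le h_n(x|y)\}$ has at most $2^{hn}$ elements. At the stage $m$ of Proposition 1 it is admissible, so $x\in S\subseteq S_m(y)$. The decoder therefore stops by that stage, whatever the matrix. This gives both bounds on $r_f$. There are at most $2\sqrt n$ rounds, which gives the bound on $r_b$.

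Consider any stage $m$, and write $T=T_m(S_m(y))$. A wrong output in step 2 implies $\mathcal E_m(x,T)$. This event has probability at most $e^{-\zeta n}$, because $T_m(T)=\emptyset$. If $x\in T$, step 3 is not reached. If $x\notin T$, a wrong output in step 3 implies $\mathcal E_m(x,S_m(y))$, which has probability at most $e^{-\zeta n}$ by the definition of $T$. Summing over the rounds bounds $P_e$. ∎

# Appendix D: Proof of Theorem 2

For a cell $c$, let $k(c)$ be the number of ones of $\mathbf H$ in the rows of $c$. For $0<R<1$ put
$$\Psi_n(R,\delta)=\frac1n\sum_{c\in\mathcal P_{\lfloor Rn\rfloor}}(1-2\delta)^{2k(c)}.$$
This quantity lies in $[0,1]$ and is nondecreasing in $R$. We begin with a variable-length form of Gallager's bound.

**Lemma 6.** *Let $h=\mathrm H(\delta)$ with $0<\delta<1/2$, and let $0<R<h-\beta$. Every reliable sequence of SA schemes of degree $d$ satisfies*
$$\rho(h)\ge\frac{1-h}{2\ln2}\,\limsup_{n\to\infty}\mathbb E\,\Psi_n(R,\delta).$$

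*Proof:* Fix $0<\nu<h-\beta-R$. Condition on $Y$ and on all randomness of the scheme. Put
$$m_1=\lfloor(h-\beta_n-\nu)n\rfloor,\qquad m=m_1+\left\lfloor\frac{(1-h)\,n\Psi_n(R,\delta)}{2\ln2}\right\rfloor .$$
For large $n$ we have $\lfloor Rn\rfloor\le m<n$. We claim that the probability of stopping by stage $m$ with a correct output is $o_n(1)$, uniformly in the conditioning.

Let $V$ be the set of columns of $\mathbf H$ of weight above $\sqrt n$, so that $|V|\le d\sqrt n$. Put $\tilde s=\mathbf H^{(m)}(Z\setminus V)$. Each bit $\tilde s_c$ is a parity of at most $k(c)$ independent Bernoulli$(\delta)$ bits. Let $P_c$ be its law, and put $\Lambda=-\sum_c\log_2P_c(\tilde s_c)$. Since $\psi(t)\ge t/2$ in (B.9),
$$\mathbb E\Lambda\le m-\frac1{2\ln2}\sum_{c\in\mathcal P_m}(1-2\delta)^{2k(c)}\le m_1 .$$

Every attainable value of $\tilde s_c$ has probability at least $\delta$. Changing one coordinate of $Z$ outside $V$ therefore changes $\Lambda$ by at most $\log_2(1/\delta)$ times the weight of its column. The squares of these weights sum to at most $dn^{3/2}$. By the bounded differences inequality, $\Lambda\le m_1+\nu n/3$ with probability $1-o_n(1)$. At most $2^{m_1+\nu n/3}$ values of $\tilde s$ satisfy this inequality.

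Also with probability $1-o_n(1)$, the realized value of $Z$ has probability at most $2^{-(h-\nu/3)n}$. If the decoder stops by stage $m$ and is correct, then $Z$ is determined by $\tilde s$, $Z\cap V$ and the auxiliary message. The probability in the claim is thus at most
$$o_n(1)+2^{m_1+\nu n/3+d\sqrt n+\beta_nn-(h-\nu/3)n}=o_n(1).$$

Remove the conditioning. By reliability, more than $m$ syndrome bits are sent with probability $1-o_n(1)$. Hence
$$\mathbb E[r_f]\ge\beta_n+\frac{\mathbb E[m]}n-o_n(1)\ge h-\nu+\frac{1-h}{2\ln2}\,\mathbb E\Psi_n(R,\delta)-o_n(1).$$
Let $n\to\infty$ and then $\nu\to0$. ∎

Given $R_*\in(0,1/2)$, put $M=\lceil R_*n\rceil$. For $1\le i\le2M$ define
$$R_i=\frac{M+i/2+1}n,\qquad k_i^*=\frac d{2R_i\ln2}.$$
Comparison with the harmonic series gives
$$\sum_ik_i^*=dn+o_n(n). \tag{D.1}$$

**Lemma 7.** *For large $n$, the cells of $\mathcal P_{2M}$ can be numbered $c_1,\dots,c_{2M}$ so that $\sum_ik(c_i)\le dn$ and, for all $R\in[R_*,1)$ and $\delta\in(0,1/2)$,*
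$$\Psi_n(R,\delta)\ge\frac1n\sum_{i:R_i\le R}(1-2\delta)^{2k(c_i)} .$$

*Proof:* The first assertion holds because the cells partition the rows. Number them in order of first appearance. For $M\le m\le2M$, at most $2(2M-m)$ of them appear after stage $m$. So the first $2(m-M)$ of them are cells of $\mathcal P_m$. If $R_i\le R$, then $i\le2(\lfloor Rn\rfloor-M)$. This proves the second assertion when $\lfloor Rn\rfloor\le2M$, and monotonicity in $R$ covers the remaining case. ∎

*Proof of Theorem 2(a):* Put $q=\sqrt{2d}$. Since $\kappa<6$, we may assume $\sup_h\rho(h)\le6e^{-2q}$. As $\rho(h)\ge\beta-h$ for every $h$, this implies $\beta\le6e^{-2q}$.

Take $R_*=qe^{-q}$ and $\omega=1+d^{-1/4}$. For $R\in[R_*,3R_*]$ define
$$\delta(R)=\mathrm H^{-1}((1+1/d)R),\qquad u(R)=\ln\frac e{\delta(R)},\qquad\lambda(R)=-2\ln(1-2\delta(R)).$$
Lemma 6 applies to $(R,\delta(R))$, because $\beta<R_*/d$. The entropy bounds in (B.1) give, uniformly in $R$,
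$$u(R)=q+O(1),\qquad\lambda(R)=(4+o(1))e^{1-u(R)},\qquad\lambda(R)=\frac{4R\ln2}{u(R)}\left(1+O(1/d)\right).$$

Fix $s\in[1,\omega]$, and write $\lambda_i=\lambda(sR_i)$ and $u_i=u(sR_i)$. Then
$$\lambda_ik_i^*=\frac{sq^2}{u_i}\left(1+O(1/d)\right)=(s+1)q-u_i+o(1).$$
Consequently, uniformly in $i$ and $s$,
$$\lambda_ie^{-\lambda_ik_i^*}\ge C_s:=(4e-o(1))e^{-(s+1)q},\qquad\frac1{\lambda_i}=(1+o(1))\frac{k_i^*}q .$$
The inequality $e^t\ge1+t$ now gives
$$e^{-\lambda_ik(c_i)}\ge\frac{C_s}{\lambda_i}\,e^{\lambda_i(k_i^*-k(c_i))}\ge C_s\left(\frac1{\lambda_i}+k_i^*-k(c_i)\right).$$
Sum over $i$, using (D.1), $\sum_ik(c_i)\le dn$ and $d/q=q/2$. For large $n$ we obtain
$$\frac1n\sum_ie^{-\lambda(sR_i)k(c_i)}\ge(2e-o(1))\,q\,e^{-(s+1)q}.$$

For large $n$, every interval $[R_i,\omega R_i]$ lies in $[R_*,2\omega^2R_*]$. By Lemma 7, for every realization of the matrix and the partitions,
$$\int_{R_*}^{2\omega^2R_*}\Psi_n(R,\delta(R))\,\frac{dR}R\ge\int_1^\omega\frac1n\sum_ie^{-\lambda(sR_i)k(c_i)}\,\frac{ds}s\ge(2e-o(1))e^{-2q}.$$
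Take expectations and apply the reverse Fatou lemma. The range of integration has logarithmic length $\ln2+o(1)$, so some $R$ in it satisfies
$$\limsup_{n\to\infty}\mathbb E\,\Psi_n(R,\delta(R))\ge\left(\frac{2e}{\ln2}-o(1)\right)e^{-2q}.$$
Here $h=(1+1/d)R=o(1)$. Lemma 6 gives $\rho(h)\ge(\kappa-o(1))e^{-\sqrt{8d}}$. ∎

*Proof of Theorem 2(b):* Take $R_*=h_0$ and an integer $L>8$. Call $i$ *light* if $k(c_i)\le(1+8/L)k_i^*$. The sum of $k_i^*$ over the other indices is at most $dn/(1+8/L)$. By (D.1), the sum over the light indices is at least $4dn/L$ for large $n$. Since $k_i^*\le d/h_0$, there are at least $4h_0n/L$ light indices.

Divide $[h_0,2h_0]$ into $L$ equal intervals. Only $2h_0n/L+o_n(n)$ of the $R_i$ lie beyond the first $L-1$ intervals. Hence one of those intervals, say $[R-h_0/L,R]$, contains $R_i$ for at least $h_0n/L^2$ light indices.

Put $h=R+h_0/L\in[h_0,2h_0]$ and $\delta=\mathrm H^{-1}(h)$. The indices just found have $R_i\ge(1-2/L)h$, so Lemma 7 gives
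$$\Psi_n(R,\delta)\ge\frac{h_0}{L^2}\exp\left(-\frac{L+8}{L-2}E(h)d\right).$$
The chosen $R$ may depend on $n$ and on the randomness of the scheme. However, one of its $L-1$ possible values occurs with probability at least $1/L$ for infinitely many $n$. If $\beta<\beta_0:=h_0/L$, then Lemma 6 gives, for the corresponding $h$,
$$\rho(h)\ge\frac{(1-2h_0)h_0}{2L^3\ln2}\exp\left(-\frac{L+8}{L-2}E(h)d\right).$$
Since $E$ is bounded on $[h_0,2h_0]$, taking first $L$ and then $d_0$ large completes the proof. ∎
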